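# One Model for Every Precision-Recall Trade-off: Exact Limits of Mixtures and of Training Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be trained for one point of its precision-recall curve by minimising a PR-divergence. Verine et al., who introduced this method, also proposed maximising the area under the curve (AUC) to obtain one model that is good at every point. We determine how far that second goal can be reached, by any method. For classes closed under mixing, we characterise exactly the guarantees that one model can offer at all trade-offs simultaneously. The optimal additive regret is $1/4$ on the recall half of the curve, $1/e$ on the precision half, and $\Omega=0.567\ldots$ on the whole curve, where $\Omega e^{\Omega}=1$. We then characterise exactly which guarantees can be obtained by minimising a loss, and the three constants become $1/4$, $1/2$ and $1$. Hence no lower semicontinuous loss has a nontrivial guarantee on the whole curve, even when it only has to mix two normalizing flows. Maximum likelihood is optimal on the recall half, while the AUC has no guarantee on either half.

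## 1. Introduction

A model class that does not contain the target forces a compromise between the quality of the samples and the coverage of the data. The precision-recall (PR) curve describes this compromise with one score for each trade-off parameter $\lambda>0$. Verine et al. (2023a) showed that maximising the score at $\lambda$ amounts to minimising an $f$-divergence $D_\lambda$, and that other $f$-divergences are weighted sums of the $D_\lambda$. For a user who does not want to commit to one $\lambda$, they proposed training on the AUC.

A good weighted sum need not be good term by term. We therefore compare one model, at every $\lambda$, with the best model of the class for that $\lambda$. We call the difference of their scores the *regret*. It lies in $[0,1]$.

**Question 1.** *How close can one model be to the best specialised models, at all trade-offs at once?*

A good compromise might exist and still be missed by training. A loss assigns a number to a model without knowing which other models are available.

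**Question 2.** *Which of these guarantees can be obtained by minimising a loss?*

We answer both questions completely. Table 1 gives the resulting constants.

- Theorem 4.2 assigns an explicit cost to every precision guarantee and every recall guarantee. A pair of guarantees is attainable in all convex classes if and only if the two costs sum to at most one.
- Theorems 5.1 and 5.2 characterise what losses achieve. They reach every attainable recall guarantee, only threshold guarantees for precision, and no guarantee that involves both.
- Propositions 6.1 and 6.2 place maximum likelihood, the other $f$-divergences and the AUC on this scale.
- Theorem 6.3 shows that on the range $1/\Lambda\le\lambda\le\Lambda$ the best loss has regret $1-(\log\Lambda)^{-1/2+o(1)}$.

| How the model is chosen | Recall half, $\lambda\le1$ | Precision half, $\lambda\ge1$ | Whole curve |
|---|---|---|---|
| Best compromise in the class | $1/4$ | $1/e$ | $\Omega$ |
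| Best loss | $1/4$ | $1/2$ | $1$ |
| Best $f$-divergence | $1/4$ (KL) | $1$ | $1$ |
| AUC | $1$ | $1$ | $1$ |

*Table 1. Exact worst-case regret over convex classes. The value 1 means no guarantee. The third row assumes that the minimum divergence is finite.*

**Notation.** The target is $P$, and models are denoted by $Q,R,M$. All have positive densities on $\mathbb R^d$, written in lower case. We write $x_+=\max(x,0)$.

## 2. Related works

PR curves for distributions are due to Sajjadi et al. (2018) and Simon et al. (2019). Verine et al. (2023b) extend PR training to GANs. The decomposition into the $D_\lambda$ is a form of a classical integral representation (Liese and Vajda, 2006; Siry et al., 2020). The mass-covering and mode-seeking tendencies of divergences are studied by Minka (2005) and Li and Farnia (2023), and Chen et al. (2025) bound a related coverage profile for maximum likelihood. Aiyer et al. (2026) study obstacles to evaluating models from samples. Our lower bounds hold even when $P$ is known.

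Mixtures of generators have been used to improve a fixed score (Tolstikhin et al., 2017; Rezaei et al., 2024). Zhong et al. (2019) use them to obtain pointwise coverage, assuming that the class can approximate reweighted targets. We make no assumption of expressivity.

The closest mathematical work concerns simultaneous approximation of many objectives by one solution (Goel and Meyerson, 2006; Chakrabarty and Swamy, 2014; Gupta et al., 2023). For general convex sets these guarantees are multiplicative, with a factor that grows logarithmically with the size or range of the instance. Ours are exact and uniform over instances. To our knowledge, neither of our two characterisations was known.

Three ideas come from elsewhere. The mixing density $1/a$ behind the constant $1/e$ appears in minimax-regret pricing (Bergemann and Schlag, 2008). Our use of first-order conditions for logarithmic objectives follows the theory of log-optimal investment (Bell and Cover, 1980). The gap between Questions 1 and 2 parallels the gap between the bargaining solution of Nash (1950), which maximises a fixed function, and that of Kalai and Smorodinsky (1975), which refers to each party's best outcome.

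## 3. Background

### 3.1 Precision-recall curves and regret

For $\lambda>0$, the precision and recall of $Q$ are

$$\alpha_\lambda(Q)=\int\min(\lambda p,q),\qquad \beta_\lambda(Q)=\alpha_\lambda(Q)/\lambda .$$

Precision is nondecreasing in $\lambda$ and tends to $1$ as $\lambda\to\infty$. Recall is nonincreasing and tends to $1$ as $\lambda\to0$. For weights $w_j\ge0$ with sum at most one,

$$M\ge\sum_j w_jQ_j\quad\Longrightarrow\quad\alpha_\lambda(M)\ge\sum_jw_j\,\alpha_\lambda(Q_j),\tag{1}$$

because $\sum_j w_j\min(\lambda p,q_j)$ is below both $\lambda p$ and the density of $M$.

The PR-divergence is $D_\lambda(P\Vert Q)=\min(1,\lambda)-\alpha_\lambda(Q)$. We use the *score* $S_\lambda=\alpha_\lambda/\min(1,\lambda)$, which is the precision for $\lambda\ge1$ and the recall for $\lambda\le1$. A star, as in $\alpha^*_\lambda,\beta^*_\lambda,S^*_\lambda$, denotes the supremum over the model class. The *regret* of $Q$ at $\lambda$ is $S^*_\lambda-S_\lambda(Q)$.

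Polar coordinates give the area under the curve as

$$\mathrm{AUC}(Q)=\tfrac12\int_0^\infty\beta_\lambda(Q)^2\,d\lambda .$$

We use this geometric area, since the expression $\int\alpha_\lambda^2\,d\lambda$ printed in Verine et al. (2023a) diverges.

### 3.2 Classes, losses and guarantees

A class $\mathcal C$ is a nonempty convex set of models. A *polytope* is the set of mixtures of finitely many models, and a *segment* is the set of mixtures of two.

A *loss* is any function $\mathcal L(P,Q)\in(-\infty,\infty]$ that is lower semicontinuous in the mixture weights on every polytope. This condition ensures that minimisers exist. Examples are $f$-divergences, Wasserstein distances and $-\mathrm{AUC}$. A loss need not be convex or computable.

**Definition 3.1 (Guarantees).** A *profile* is a continuous nondecreasing map $[0,1]\to[0,1]$ that vanishes at $0$. A model $Q\in\mathcal C$ *meets* the pair of profiles $(\varphi,\psi)$ within $\varepsilon$ if

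$$\alpha_\lambda(Q)\ge\varphi(\alpha^*_\lambda)-\varepsilon\ \text{ for all }\lambda\ge1,\qquad \beta_\lambda(Q)\ge\psi(\beta^*_\lambda)-\varepsilon\ \text{ for all }\lambda\le1 .$$

- The pair is *attainable* if, for all $\varepsilon>0$, $P$ and $\mathcal C$, some $Q\in\mathcal C$ meets it within $\varepsilon$.
- The pair is *trainable* if, for every $\varepsilon>0$, there is a loss whose minimisers all meet it within $\varepsilon$, for every $P$ and every polytope.

The second definition must refer to all minimisers, since otherwise a constant loss would do as well as any other.

## 4. Guarantees attainable by a single model

### 4.1 An exact characterisation

Each guarantee turns out to use up a definite share of the mixture weight.

**Definition 4.1 (Costs).** With suprema taken over all partitions $0=t_0<\dots<t_k=1$, let

$$C_{\rm pre}(\varphi)=\sup\sum_{j=1}^k\frac{\varphi(t_j)-\varphi(t_{j-1})}{t_j}=\int_0^1\frac{d\varphi(t)}{t},\qquad C_{\rm rec}(\psi)=\sup\sum_{j=1}^k\frac{(\psi(t_j)-t_{j-1})_+}{t_j-t_{j-1}} .$$

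**Theorem 4.2 (Attainable guarantees).** *A pair $(\varphi,\psi)$ is attainable if and only if*

$$C_{\rm pre}(\varphi)+C_{\rm rec}(\psi)\le1 .$$

*The condition is already necessary for $P=\mathcal N(0,I_d)$ and polytopes of normalizing flows.*

The costs differ because mixing acts differently on the two halves. A component of weight $w$ contributes at most $w$ to the precision, at every $\lambda$. It still delivers its full recall, but at the trade-off $w\lambda$ in place of $\lambda$.

Both costs are infinite for the profile $t\mapsto ct$ with $c>0$. So no constant fraction of the best score can be guaranteed on either half.

### 4.2 Additive regret

**Corollary 4.3 (The regret frontier).** *Let $\rho_{\rm p},\rho_{\rm r}\in(0,1]$. Regret $\rho_{\rm p}$ on the precision half and regret $\rho_{\rm r}$ on the recall half are simultaneously attainable if and only if*

$$\log(1/\rho_{\rm p})\le\min(\rho_{\rm r},\,4\rho_{\rm r}-1).$$

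Setting $\rho_{\rm p}=1$, then $\rho_{\rm r}=1$, then $\rho_{\rm p}=\rho_{\rm r}$ gives the first row of Table 1.

The corollary also measures how much the choice of divergence matters. Consider all divergences $D_f=\int D_\lambda\,\nu(d\lambda)$ with $\nu\ge0$ and $\int\min(1,\lambda)\,d\nu=1$. They take values in $[0,1]$. Integrating the regret bound shows that every convex class contains one model within $\Omega+\varepsilon$ of the minimum of all of them. Point masses $\nu$ show that $\Omega$ cannot be lowered.

## 5. Guarantees attainable by minimising a loss

The mixture behind Theorem 4.2 is built from the best curve $\lambda\mapsto\alpha^*_\lambda$ of the class. The next result shows that such a reference to the class cannot be avoided.

**Theorem 5.1 (No loss covers the whole curve).** *Let $P=\mathcal N(0,I_d)$ and $0<\delta<1/6$. There is a polytope of normalizing flows with the following property. For every loss, there are a segment $\mathcal C$ in the polytope, a minimiser $Q$ of the loss on $\mathcal C$, and a trade-off $\lambda$ such that*

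$$S_\lambda(Q)\le5\delta,\qquad S^*_\lambda\ge1-\delta,\qquad|\log\lambda|=O\big(\delta^{-2}\log^3(1/\delta)\big).$$

These instances have an easy compromise: by (1), the midpoint of any segment has regret at most $1/2$ at every $\lambda$.

The proof offers the loss a sequence of precision specialists. It must give each of them some weight, which erodes the recall. A sequence of recall specialists then erodes the precision, and the process can start again. Every step would have to lower the loss strictly, which is impossible on a compact set.

**Theorem 5.2 (Trainable guarantees).** *A pair $(\varphi,\psi)$ is trainable if and only if one of the following holds:*

1. *$\varphi\equiv0$ and $C_{\rm rec}(\psi)\le1$;*
2. *$\psi\equiv0$ and $\varphi(\varphi(1))=0$.*

In the first case the loss is a rank-weighted likelihood, defined in Appendix A.2. In the second it is the smallest $\lambda\ge1$ at which the precision reaches $\varphi(1)$. For $\varphi(t)=(t-\rho)_+$ the second condition reads $\rho\ge1/2$. This gives the second row of Table 1.

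## 6. Practical considerations

### 6.1 Maximum likelihood, other divergences and the AUC

The usual training objective for flows already attains the optimal recall constant.

**Proposition 6.1 (Maximum likelihood).** *If $Q$ minimises $\mathrm{KL}(P\Vert\cdot)$ over a convex class and the minimum is finite, then $\beta_\lambda(Q)\ge\beta^*_\lambda-1/4$ for every $\lambda>0$.*

No $f$-divergence plays this role for precision, not even the reverse KL. In the next statement all optimisers fail, so the way ties are broken is irrelevant.

**Proposition 6.2 (Divergences and AUC).** *Let $P=\mathcal N(0,I_d)$ and $\varepsilon>0$.*

1. *For every convex, non-affine $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, there is a segment of flows on which every minimiser of $D_f(P\Vert Q)=\int qf(p/q)$ has regret at least $1-\varepsilon$ at some $\lambda\ge1$.*
2. *For each half of the curve, there is a segment of flows on which every maximiser of the AUC has regret at least $1-\varepsilon$ at some $\lambda$ in that half.*

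### 6.2 A bounded range of trade-offs

Let $\rho(\Lambda)$ be the infimum over losses of the worst regret, taken over targets, polytopes, minimisers and $\lambda\in[1/\Lambda,\Lambda]$.

**Theorem 6.3 (Bounded range).** *There is an absolute constant $C$ such that, for all large $\Lambda$,*

$$\frac1{32\sqrt{1+\log_2\Lambda}}\ \le\ 1-\rho(\Lambda)\ \le\ \frac{C(\log\log\Lambda)^{3/2}}{\sqrt{\log\Lambda}} .$$

The obstruction of Theorem 5.1 therefore sets in slowly. It concerns wide ranges of likelihood ratios, as arise in high dimension, and says little about a range such as $[1/10,10]$.

## 7. Conclusion

Every convex class contains a model whose regret on the whole PR curve is at most $\Omega+\varepsilon$, and $\Omega$ is optimal. No loss can guarantee any regret below $1$. A uniform guarantee on the whole curve thus requires consulting the class, for example by training specialists with the PR-divergence and then mixing them. Our results are worst-case statements about exact optimisation with a known target. They leave open what happens for a fixed architecture.

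## Appendix A. Proofs

### A.1 A family of specialised flows

All our examples have the following form. Let $P=\mathcal N(0,I_d)$ and let $\Phi$ be the standard normal distribution function. A positive step function $r$ on $(0,1)$ with integral one defines the density $q(x)=r(\Phi(x_1))\,p(x)$. We call $r$ the *ratio* of $Q$, and we have $\alpha_\lambda(Q)=\int_0^1\min(\lambda,r)$.

Such a model is a normalizing flow. The increasing, piecewise smooth bijection $x_1\mapsto\Phi^{-1}\big(\int_0^{\Phi(x_1)}r\big)$ of the first coordinate sends $Q$ to $\mathcal N(0,I_d)$. Mixtures of these models have the same form.

**Lemma A.1.** *Let $L\ge2$, $a_1,\dots,a_k\in(0,1]$ and $0=b_0<b_1\le\dots\le b_n\le1$, where $n=0$ is allowed. There are flows $Q_1,\dots,Q_k,R_1,\dots,R_n$ with*

$$\alpha_{L^j}(Q_j)\ge a_j-1/L,\qquad\beta_{L^{-j}}(R_j)\ge b_j-1/L,\tag{2}$$

*such that every mixture $M=\sum x_iQ_i+\sum y_iR_i$ satisfies*

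$$\alpha_{L^j}(M)\le\frac3L+\sum_{i\le j}a_ix_i\qquad(1\le j\le k),\tag{3}$$

$$\beta_{L^{-j}}(M)\le\frac3L+\min\Big\{b_{j-1}+(b_j-b_{j-1})y_j,\ \sum_{i\le j}L^{j-i}y_i\Big\}\qquad(1\le j\le n).\tag{4}$$

*Proof.* Put $\gamma=L^{-(k+n+2)}$ and $I=(1-\gamma,1)$. For $Q_j$ and $R_j$ respectively, start from

$$L^j\mathbf 1_{(0,a_jL^{-j})}+\frac{1-a_j}\gamma\mathbf 1_I,\qquad L^{-j}\mathbf 1_{(0,b_j)}+\frac{1-b_jL^{-j}}\gamma\mathbf 1_I .$$

Multiply each function by $1-\gamma$ and add $\gamma$. The results are positive ratios, and their first terms give (2). Outside $I$, the ratio $r$ of $M$ satisfies

$$r\le\gamma+\sum_ix_iL^i\mathbf 1_{(0,a_iL^{-i})}+\sum_iy_iL^{-i}\mathbf 1_{(0,b_i)} .$$

For every index $j$ we also have $\gamma+L^j\gamma\le1/L$.

For (3), bound $\min(L^j,r)$ by $L^j$ on $I\cup(0,L^{-j-1})$. This set contributes at most $L^j\gamma+1/L$. Elsewhere bound it by $r$, which contributes at most $\gamma+\sum_{i\le j}a_ix_i+1/L$.

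For (4), bound $\min(1,L^jr)$ by $1$ on $I\cup(0,1/L)$, a set of length at most $\gamma+1/L$. Elsewhere $L^jr\le L^j\gamma+1/L+h$, where $h=\sum_{i\le j}L^{j-i}y_i\mathbf 1_{(0,b_i)}$. Thus $\beta_{L^{-j}}(M)\le3/L+\int\min(1,h)$. The function $h$ equals $y_j$ on $(b_{j-1},b_j)$ and vanishes beyond $b_j$, which gives the first bound. The inequality $\min(1,h)\le h$ gives the second. ∎

### A.2 A loss for each recall profile

**Lemma A.2.** *Let $c\in(0,1]$, let $\psi$ be a profile with $C_{\rm rec}(\psi)\le c$, and let $\varepsilon>0$. There is a loss with the following property. If $Q$ minimises it on a polytope $\mathcal C$ and $M\ge cQ$, then $\beta_\lambda(M)\ge\psi(\beta^*_\lambda)-\varepsilon$ for all $\lambda>0$.*

*Proof.* **Weights.** Choose $N\ge2$ so that $\psi$ varies by at most $\varepsilon$ on intervals of length $1/N$. Let $n=N-1$ and $t_j=j/N$. Define $W_0=0$ and

$$W_j=\max_{0\le i<j}\Big[W_i+\frac{(\psi(t_j)-t_i)_+}{t_j-t_i}\Big],\qquad\omega_j=W_j-W_{j-1}\ge0\qquad(1\le j\le n).$$

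Unfolding the recursion gives $W_n\le C_{\rm rec}(\psi)\le c$. Moreover,

$$t_i+(t_j-t_i)(W_j-W_i)\ge\psi(t_j)\qquad(0\le i\le j\le n).\tag{5}$$

For $i<j$ this follows from the definition. For $i=j$ it follows from $\psi(t_j)\le t_jW_j\le t_j$.

**The loss.** Identify a vector $s\in\mathbb R^n$ with the function equal to $s_l$ on $(t_{l-1},t_l]$ and to $0$ on $(t_n,1]$. Call $s$ *admissible* for $Q$ if $s_1\ge\dots\ge s_n\ge0$ and

$$Q(B)\ge\int_{1-P(B)}^1s(t)\,dt\quad\text{for every measurable }B.$$

Let $V(Q)$ be the maximum of $\prod_{l:\,\omega_l>0}s_l^{\omega_l}$ over admissible $s$. The choice $B=\mathbb R^d$ gives $s_1\le N$. On a polytope, the admissible pairs of mixture weights and vectors $s$ therefore form a compact set. Hence $V$ is upper semicontinuous, and $-V$ is a loss.

We need two links between admissibility and recall. First, for any model $Q'$,

$$\beta_\lambda(Q')\ge b\quad\Longrightarrow\quad Q'(B)\ge\lambda(b-t)_+,\quad\text{where }t=1-P(B),\tag{6}$$

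because $\lambda b\le\alpha_\lambda(Q')\le Q'(B)+\lambda t$. For small $\lambda$ we have $\beta_\lambda(Q')\ge t_n$, so the constant vector $\lambda$ is admissible. Thus $V>0$.

Second, suppose that $s$ is admissible for $Q$ and $M\ge cQ$. Taking $B=\{m<\lambda p\}$ and $t=1-P(B)$ gives

$$\beta_\lambda(M)=t+\frac{M(B)}\lambda\ge t+\int_t^1\frac{cs}\lambda\ge\int_0^1\min\Big(1,\frac{cs}\lambda\Big).\tag{7}$$

**Optimality.** Let $Q$ maximise $V$ on $\mathcal C$, with optimal vector $s$. Fix $\lambda$, let $Q'\in\mathcal C$ attain $\beta^*_\lambda$, and let $j\le n$ be the largest index with $t_j\le\beta^*_\lambda$. It suffices to prove $\beta_\lambda(M)\ge\psi(t_j)$.

Let $i$ be the number of indices $1\le l\le j$ with $cs_l\ge\lambda$. If $i=j$, then (7) and (5) give $\beta_\lambda(M)\ge t_j\ge\psi(t_j)$. Otherwise let $\sigma$ be the mean of $s_{i+1},\dots,s_j$. By (7),

$$\beta_\lambda(M)\ge t_i+(t_j-t_i)\,c\sigma/\lambda .$$

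In view of (5), it remains to show that

$$c\sigma\ge\lambda(W_j-W_i).\tag{8}$$

If $\sigma=0$, then $V(Q)>0$ forces $\omega_{i+1}=\dots=\omega_j=0$, and (8) holds.

If $\sigma>0$, put $z_l=\lambda s_l/\sigma$ for $i<l\le j$ and $z_l=0$ otherwise. On $(t_i,t_j]$ the function $z$ is nonincreasing with mean $\lambda$. Hence $\int_t^1z\le\lambda(t_j-t)_+$ for all $t\in[0,1]$.

For small $\eta>0$, the vector $(1-\eta)s+\eta z$ is nonincreasing. Indeed, the order could only fail between positions $i\ge1$ and $i+1$, and there $s_i\ge\lambda/c>s_{i+1}$. By (6), this vector is admissible for $(1-\eta)Q+\eta Q'\in\mathcal C$. The right derivative at $\eta=0$ of the logarithm of its product is therefore nonpositive:

$$0\ge\sum_{l:\,\omega_l>0}\omega_l\Big(\frac{z_l}{s_l}-1\Big)=\frac\lambda\sigma(W_j-W_i)-W_n .$$

Since $W_n\le c$, this proves (8). ∎

### A.3 Proof of Theorem 4.2

**Necessity.** Fix partitions $0=a_0<\dots<a_k=1$ and $0=b_0<\dots<b_n=1$. For each $L$, take a mixture in the polytope of Lemma A.1 that meets $(\varphi,\psi)$ within $1/L$. Along a sequence $L\to\infty$, its weights converge to a probability vector $(x,y)$. By (2)–(4) and the monotonicity and continuity of the profiles,

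$$X_j:=\sum_{i\le j}a_ix_i\ge\varphi(a_j),\qquad y_j\ge\frac{(\psi(b_j)-b_{j-1})_+}{b_j-b_{j-1}} .$$

Summation by parts gives

$$\sum_jx_j=\frac{X_k}{a_k}+\sum_{j<k}X_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\ge\sum_j\frac{\varphi(a_j)-\varphi(a_{j-1})}{a_j}.$$

Now use $\sum x_j+\sum y_j=1$ and take the supremum over both partitions.

**Sufficiency.** Choose $N\ge\max(2,1/\varepsilon)$ so that both profiles vary by at most $\varepsilon$ on intervals of length $2/N$. Put $t_j=j/N$ and $\theta=1-1/N$. For $1\le j<N$ there are $Q_j,R_j\in\mathcal C$ such that

$$\alpha_\lambda(Q_j)\ge\theta t_j\ \text{ whenever }\lambda\ge1\text{ and }\alpha_\lambda^*>t_j,$$

$$\beta_\lambda(R_j)\ge\theta t_j\ \text{ whenever }\lambda\le1\text{ and }\beta_\lambda^*>t_j .$$

To find $Q_j$, let $\ell$ be the infimum of the nonempty set $\{\lambda\ge1:\alpha^*_\lambda>t_j\}$. Pick $\lambda'\le\ell/\theta$ in this set and $Q_j$ with $\alpha_{\lambda'}(Q_j)>t_j$. Every $\lambda$ in the set is at least $\theta\lambda'$, so $\alpha_\lambda(Q_j)\ge\alpha_{\theta\lambda'}(Q_j)\ge\theta t_j$.

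To find $R_j$, let $\ell$ be the supremum of $\{\lambda\le1:\beta_\lambda^*>t_j\}$. Pick $\lambda'\ge\theta\ell$ in this set and $R_j$ with $\beta_{\lambda'}(R_j)>t_j$. For $\lambda$ in the set, $\beta_\lambda(R_j)\ge\beta_{\lambda'/\theta}(R_j)\ge\theta t_j$.

Let $w_j=(\varphi(t_j)-\varphi(t_{j-1}))/t_j$ and $c=1-\sum_{j<N}w_j$. By hypothesis $c\ge C_{\rm rec}(\psi)$. Let $R$ minimise the loss of Lemma A.2 on the polytope spanned by the $R_j$. If $c=0$, then $\psi\equiv0$ and $R$ may be arbitrary. Define

$$M=cR+\sum_{j<N}w_jQ_j\in\mathcal C .$$

For $\lambda\ge1$, take $j$ with $t_j<\alpha^*_\lambda\le t_{j+1}$. By (1),

$$\alpha_\lambda(M)\ge\theta\sum_{i\le j}w_it_i=\theta\varphi(t_j)\ge\varphi(\alpha^*_\lambda)-2\varepsilon .$$

For $\lambda\le1$, the best recall among the $R_j$ is at least $\beta^*_\lambda-2/N$. Lemma A.2 then gives $\beta_\lambda(M)\ge\psi(\beta^*_\lambda)-2\varepsilon$. ∎

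### A.4 Proof of Corollary 4.3

Take $\varphi(t)=(t-\rho_{\rm p})_+$ and $\psi(t)=(t-\rho_{\rm r})_+$. Then $C_{\rm pre}(\varphi)=\log(1/\rho_{\rm p})$.

An interval of length $\Delta$ contributes $(1-\rho_{\rm r}/\Delta)_+$ to the recall cost. If $k$ intervals contribute, their lengths satisfy $\sum1/\Delta\ge k^2$, so their total is at most $k-k^2\rho_{\rm r}$. Uniform partitions then show that

$$C_{\rm rec}(\psi)=\max_{k\ge1}\,(k-k^2\rho_{\rm r}).$$

If $\rho_{\rm r}<1/4$, the term $k=2$ exceeds one, and the stated inequality also fails. If $\rho_{\rm r}\ge1/4$, the maximum occurs at $k=1$ or $k=2$, so $1-C_{\rm rec}(\psi)=\min(\rho_{\rm r},4\rho_{\rm r}-1)$. Apply Theorem 4.2. ∎

### A.5 Proof of Theorem 5.1

The following lemma holds for arbitrary models.

**Lemma A.3.** *Let $A_1,\dots,A_k,B_1,\dots,B_n$ be models with $k,n\ge1$, let $\delta\in(0,1)$, and fix a loss. There are a mixture $M_0$ of these models, one of the models $E$, and $t\in[0,\delta]$ such that $(1-t)M_0+tE$ minimises the loss on the segment from $M_0$ to $E$, and one of the following holds.*

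- *(A) $E=A_j$, and $M_0$ gives $A_1,\dots,A_j$ total weight at most $(1-\delta)^n$.*
- *(B) $E=B_j$, and $M_0$ gives $B_1,\dots,B_j$ total weight at most $(1-\delta)^k$.*

*Proof.* Work in the simplex of weights $(x,y)$ of the mixtures $\sum x_iA_i+\sum y_iB_i$. Define the closed sets

$$K(A_j)=\Big\{\sum_{i\le j}x_i\le(1-\delta)^n,\ \ \sum_{i\le n}y_i\le(1-\delta)^{k-j}\Big\},$$

$$K(B_j)=\Big\{\sum_{i\le j}y_i\le(1-\delta)^k,\ \ \sum_{i\le k}x_i\le(1-\delta)^{n-j}\Big\}.$$

Their union $K$ is compact. It is nonempty, since the vertex $B_1$ lies in $K(A_k)$.

Take a point of $K(E)$ and move it a fraction $t\in[\delta,1]$ of the way to $E$. Every weight other than that of $E$ is multiplied by at most $1-\delta$. Such a move therefore sends

- $K(A_j)$ into $K(A_{j-1})$ for $j>1$, and $K(A_1)$ into $K(B_n)$;
- $K(B_j)$ into $K(B_{j-1})$ for $j>1$, and $K(B_1)$ into $K(A_k)$.

Let $M_0$ minimise the loss on $K$, and choose $E$ with $M_0\in K(E)$. The points $(1-t)M_0+tE$ with $t\ge\delta$ lie in $K$, so none has a smaller loss than $M_0$. A minimiser over $t\in[0,\delta]$ is thus a minimiser on the whole segment. ∎

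To prove the theorem, let $L=1/\delta$, $n=\lceil\delta^{-1}\log(1/\delta)\rceil$ and $k=n(n+1)$. Then

$$(1-\delta)^n\le\delta,\qquad(1-\delta)^k\le\delta L^{-n}.$$

Use Lemma A.1 with all $a_j$ and $b_j$ equal to one for $j\ge1$. Apply Lemma A.3 with $A_j=Q_j$ and $B_j=R_j$, and let $Q$ be the resulting minimiser.

In case (A), take $\lambda=L^j$. By (3), $S_\lambda(Q)\le3\delta+(1-\delta)^n+t\le5\delta$.

In case (B), take $\lambda=L^{-j}$. By the second bound in (4), $S_\lambda(Q)\le3\delta+L^n(1-\delta)^k+t\le5\delta$.

In both cases (2) gives $S_\lambda(E)\ge1-\delta$, and $|\log\lambda|\le k\log L=O(\delta^{-2}\log^3(1/\delta))$. ∎

### A.6 Proof of Theorem 5.2

**Sufficiency.** Case 1 is Lemma A.2 with $c=1$.

In case 2, put $\tau=\varphi(1)$. The condition $\varphi(\tau)=0$ implies $\tau<1$. Define

$$\mathcal L(P,Q)=\min\{\lambda\ge1:\alpha_\lambda(Q)\ge\tau\}.$$

Its sublevel set at $\lambda\ge1$ is $\{Q:\alpha_\lambda(Q)\ge\tau\}$, which is closed. So $\mathcal L$ is a loss. Let $Q$ minimise it on a polytope, and let $\lambda\ge1$. If $\alpha^*_\lambda\ge\tau$, then $\mathcal L(P,Q)\le\lambda$, and so $\alpha_\lambda(Q)\ge\tau\ge\varphi(\alpha^*_\lambda)$. If $\alpha^*_\lambda<\tau$, then $\varphi(\alpha^*_\lambda)=0$.

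**Necessity.** Let $(\varphi,\psi)$ be trainable. The necessity proof of Theorem 4.2 uses only polytopes, so $C_{\rm rec}(\psi)\le1$.

If neither profile vanishes identically, choose $\delta,\varepsilon>0$ with $\delta<1/6$ and

$$5\delta+\varepsilon<\min\{\varphi(1-\delta),\psi(1-\delta)\}.$$

Theorem 5.1 then contradicts trainability.

It remains to exclude $\varphi(\varphi(1))>0$. In that case continuity gives $a\in(0,\varphi(1))$ with $\varphi(a)>0$. Choose $\delta<\min(a,1/2)$ and $\varepsilon>0$ so small that

$$5\delta+\varepsilon<\varphi(a-\delta),\qquad a+5\delta+\varepsilon<\varphi(1-\delta).$$

Take $L=1/\delta$ and an integer $m$ with $(1-\delta)^m\le\delta$. Use Lemma A.1 without recall models, with $a_1=\dots=a_m=a$ and $a_{m+1}=\dots=a_{2m}=1$. For any loss, apply Lemma A.3 to $A_j=Q_j$ and $B_j=Q_{m+j}$, where $1\le j\le m$. By (2) and (3), the resulting minimiser $Q$ satisfies:

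- in case (A), $\alpha_\lambda(Q)\le5\delta$ and $\alpha^*_\lambda\ge a-\delta$ at $\lambda=L^j$;
- in case (B), $\alpha_\lambda(Q)\le a+5\delta$ and $\alpha^*_\lambda\ge1-\delta$ at $\lambda=L^{m+j}$.

Either way $\alpha_\lambda(Q)<\varphi(\alpha^*_\lambda)-\varepsilon$, a contradiction. ∎

### A.7 Proof of Proposition 6.1

Let $Q'\in\mathcal C$. Optimality gives $\mathbb E_P\log(1-t+tq'/q)\le0$ for $0<t\le1/2$. Divide by $t$ and let $t\downarrow0$. The integrands increase and are bounded below, so $\mathbb E_P[q'/q]\le1$.

Put $u=q/(\lambda p)$, $v=q'/(\lambda p)$ and $h=\min(1,v)$. Then

$$h-\min(1,u)\le\frac v{4u}.$$

For $u\ge1$ the left side is nonpositive. For $u<1$, use $h-u\le h^2/(4u)$ and $h^2\le v$. Taking expectations under $P$ gives $\beta_\lambda(Q')-\beta_\lambda(Q)\le1/4$. ∎

### A.8 Proof of Proposition 6.2

Fix a small $s>0$ and let $L\to\infty$, with $\gamma=L^{-2}$ and $I=(1-\gamma,1)$. Each example consists of two ratios $r_0,r_1$, and $M_w$ is the flow with ratio $(1-w)r_0+wr_1$. In each case the regret is at least $1-4s-o(1)$, which suffices.

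**Divergences with $f(0^+)=\infty$.** After subtracting a tangent at $1$, we may assume $f\ge0$. Take

$$r_0=s+\frac{1-s}s\mathbf 1_{(0,s)},\qquad r_1=1-s+\frac s\gamma\mathbf 1_I .$$

For $w\ge s$, the interval $I$ alone gives $D_f(P\Vert M_w)\ge s^2\inf_{0<u\le\gamma/s^2}f(u)\to\infty$. The value $D_f(P\Vert M_0)$ is finite and independent of $L$. So for large $L$ every minimiser has $w<s$, and hence $\alpha_1(M_w)\le3s$. On the other hand, $\alpha_1(M_1)\ge1-s$.

**Divergences with $f(0^+)<\infty$.** Let $g(u)=u\,(f(1/u)-f(0^+))$, so that $D_f=f(0^+)+\int_0^1g(r)$. The function $g$ is convex and $g(u)/u\to0$ as $u\to\infty$, so $g$ is nonincreasing. It is not constant, because $f$ is not affine. Hence it is strictly decreasing on $(0,s]$ for small $s$. Take

$$r_0=s+\frac{1-s}\gamma\mathbf 1_I,\qquad r_1=\frac s2+\Big(1-\frac s2\Big)L\,\mathbf 1_{(0,1/L)} .\tag{9}$$

For each $\eta>0$ there is $C_\eta$ with $|g(u)|\le C_\eta+\eta u$ for $u\ge s/2$. The contribution of $(0,1/L)\cup I$ to $\int g(r)$ therefore tends to zero, uniformly in $w$. Thus

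$$D_f(P\Vert M_w)\to f(0^+)+g\big((1-w/2)s\big)$$

uniformly in $w$. The limit is strictly increasing in $w$, so all minimisers have $w=o(1)$. Finally, $\alpha_L(M_w)\le s+w+1/L$ and $\alpha_L(M_1)\ge1-s/2$.

**The AUC.** A nonnegative summand of $r$ with mass $a$, supported on a set of length $b$, adds at most $\min(b,a/\lambda)$ to $\beta_\lambda$. If it is constant on that set, its recall on its own is exactly this value. Also $\frac12\int_0^\infty\min(b,a/\lambda)^2d\lambda=ab$. By the triangle inequality in $L^2(d\lambda)$, summands with $ab\to0$ do not affect the limiting AUC.

In example (9), this gives $\mathrm{AUC}(M_w)\to(1-w/2)s$ uniformly. All maximisers have $w=o(1)$, which settles the precision half.

For the recall half, take

$$r_0=\gamma+\frac{1-\gamma}s\mathbf 1_{(0,s)},\qquad r_1=\frac1L+\frac{1-1/L}\gamma\mathbf 1_I .$$

Now $\mathrm{AUC}(M_w)\to(1-w)s$ uniformly, so again $w=o(1)$. We have $\beta_{1/L}(M_w)\le s+\gamma+1/L+w$, whereas $\beta_{1/L}(M_1)=1$. ∎

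### A.9 Proof of Theorem 6.3

For the right-hand inequality, apply Theorem 5.1 with $\delta=C'(\log\log\Lambda)^{3/2}/\sqrt{\log\Lambda}$. If $C'$ is a large enough constant, the resulting $\lambda$ lies in $[1/\Lambda,\Lambda]$. Hence $\rho(\Lambda)\ge1-6\delta$.

For the left-hand inequality, put

$$m=1+\lfloor\log_2\Lambda\rfloor,\qquad\varepsilon=\frac1{32\sqrt m},\qquad\kappa=\frac\varepsilon\Lambda,\qquad h(u)=\min\{1,(u/\varepsilon-1)_+\},$$

$$G(Q)=\mathbb E_P\log(\kappa+q/p),\qquad F(Q)=\sum_{j=0}^{m-1}h\big(\alpha_{2^j}(Q)\big).$$

Both $G$ and $F$ are finite and continuous on polytopes, so $-G-16\varepsilon F$ is a loss. Let $Q$ minimise it, and let $\lambda\in[1/\Lambda,\Lambda]$. If $S^*_\lambda<1/2$, the regret is below $1/2$. Otherwise take $Q'\in\mathcal C$ with $S_\lambda(Q')\ge1/2$, and write $M_t=(1-t)Q+tQ'$. We show that $S_\lambda(Q)\ge\varepsilon$, which bounds the regret by $1-\varepsilon$.

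**Case $\lambda\ge1$.** Suppose that $\alpha_\lambda(Q)<\varepsilon$, and let $2^j\le\lambda<2^{j+1}$. The terms $0,\dots,j$ of $F(Q)$ vanish. Since $\alpha_{2^j}(Q')\ge1/4$, inequality (1) shows that the terms $j,\dots,m-1$ of $F(M_{8\varepsilon})$ equal one. Thus $F(M_{8\varepsilon})\ge F(Q)+1$. Also

$$G(M_{8\varepsilon})\ge G(Q)+\log(1-8\varepsilon)>G(Q)-16\varepsilon .$$

This contradicts the optimality of $Q$.

**Case $\lambda\le1$.** We have $h((1-t)u)\ge h(u)-2t$ for all $u\ge0$, so $F(M_t)\ge F(Q)-2mt$. Optimality gives $G(M_t)-G(Q)\le32\varepsilon mt=t\sqrt m$. Differentiating at $t=0$, by dominated convergence, gives

$$\mathbb E_P\frac{\kappa+q'/p}{\kappa+q/p}\le1+\sqrt m .$$

Put $u=(\kappa+q/p)/\lambda$ and $v=q'/(\lambda p)$. Since $\min(1,v)^2/\min(1,u)\le1+v/u$, the Cauchy–Schwarz inequality yields

$$\tfrac14\le\big(\mathbb E_P\min(1,v)\big)^2\le(2+\sqrt m)\,\mathbb E_P\min(1,u)\le3\sqrt m\,\big(\beta_\lambda(Q)+\varepsilon\big).$$

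Hence $\beta_\lambda(Q)\ge1/(12\sqrt m)-\varepsilon\ge\varepsilon$. ∎
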